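# Learning Curves for Dot-Product Kernel Regression: A Short Proof via the Posterior Variance

Claude

*Autonomous unpublished manuscript*

**Abstract.** The dependence of prediction error on sample size can be computed exactly in only a few models. One is kernel ridge regression with a dot-product kernel on the sphere, for which Xiao, Hu, Misiakiewicz, Lu and Pennington found the limiting test error in every polynomial regime $m\propto d^r$. We give a short, self-contained proof of their theorem, including the ridgeless case. We compute one scalar, the mean posterior variance of the associated Gaussian process, from a leave-one-out identity and the Poincaré inequality. This scalar is concave in the kernel coefficients and the ridge. The bias and variance factors are its derivatives, so they converge with it. The proof uses no matrix concentration inequality, hypercontractivity, explicit basis of harmonics, or random matrix limit theorem.

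## 1 Introduction

A learning curve records the test error of a method as the number of samples $m$ grows. In high dimension $d$, such a curve can have plateaus and peaks at many scales, and dot-product kernel regression on the sphere is the basic solvable example. When $m$ lies well between $d^{r-1}$ and $d^r$, the regressor learns exactly the components of degree below $r$ [9, 12]. The transition at $m\propto d^r$ was predicted by methods of statistical physics [17, 5] and proved by Xiao et al. [19], Misiakiewicz [13], and, for single-index targets, Hu and Lu [10].

The proofs in [19, 13] have three substantial parts. They establish a Marchenko–Pastur law for degree-$r$ harmonics by moment computations in an explicit basis. They control the other degrees by operator-norm concentration. They then reduce the bias and variance to spectral integrals through matrix perturbation estimates. Misiakiewicz and Saeed [14] later obtained a stronger, non-asymptotic theorem for deterministic targets by developing deterministic equivalents for higher-order resolvent functionals.

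Here we replace these parts by one leave-one-out computation and a concavity inequality. The closest precursor is the heuristic calculation of Sollich [17], who derives a self-consistent equation for the posterior variance and differentiates it to obtain the error under a mismatched target. Simon et al. [16] likewise differentiate in the kernel eigenvalues, assuming Gaussian universality. Differentiating resolvent limits is also an established technique for linear ridge regression [8].

Our tools are standard. The leave-one-out step follows proofs of the Marchenko–Pastur law [2, 20]. Poincaré inequalities are a known route to concentration of quadratic forms; see [6] for a discussion and for results on tensor powers. Convergence of derivatives of concave functions is classical [15, Theorem 25.7]. Our contribution is to show that these tools suffice when applied to the whole kernel at once.

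### 1.1 Contributions

1. We find the limit of the posterior variance, with the Marchenko–Pastur law for spherical harmonics as a special case (Theorem 1).
2. We deduce the main theorem of [19] (Theorem 2). That paper assumes that the kernel coefficients are nonzero up to a sufficiently large degree $k_0$. Our proof works with $k_0=2r+1$.
3. We weaken this assumption by one additional lemma (Corollary 1), and extend the proof to one-layer convolutional kernels (Theorem 3).

As in [19], the target coefficients of degree at least $r$ are random and isotropic. We do not recover the results of [14] on rates and deterministic targets.

## 2 Notation and Setup

The training inputs $X=(x_1,\dots,x_m)$ and the test input $x=x_0$ are independent and uniform on the unit sphere $\mathbb S^{d-1}$. We write $\mathbb E_x$ for the average over $x$ and $\mathbb E$ for the full expectation. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $\Delta_d$ denotes any scalar tending to zero in probability.

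Let $Y_k(x)\in\mathbb R^{N_k}$ list an orthonormal basis of the spherical harmonics of degree $k\ge1$. The dimensions $N_k$ increase with $k$, with $N_1=d$ and $N_k\sim d^k/k!$ for fixed $k$. Throughout, $r\ge1$ is a fixed integer and
$$d\to\infty,\qquad N_r/m\to\alpha\in(0,\infty).$$
Put $U_k=Y_k/\sqrt{N_k}$. By the addition theorem, $U_k(x)^\top U_k(x')=P_k(x^\top x')$, where $P_k$ is the Legendre polynomial in dimension $d$ with $P_k(1)=1$. Thus
$$\|U_k(x)\|=1,\qquad \mathbb E_x\,U_k(x)U_j(x)^\top=\mathbf 1_{k=j}\,I/N_k. \tag{1}$$

The kernel is
$$K(x,x')=\sum_{k\ge1}a_kP_k(x^\top x')=\phi(x)^\top\phi(x'),\qquad \phi(x)=\big(\sqrt{a_k}\,U_k(x)\big)_{k\ge1}\in\ell^2 .$$
The coefficients $a_k\ge0$, written $\hat h_k^2$ in [19], do not depend on $d$, and $H:=\sum_ka_k=\|\phi(x)\|^2$ is finite. We abbreviate $a_{>j}=\sum_{k>j}a_k$.

Fix a ridge $\lambda\ge0$. Let $\Phi$ have rows $\phi(x_i)^\top$ for $1\le i\le m$, and define
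$$A=\Phi\Phi^\top+\lambda I,\qquad w(x)=A^{-1}\Phi\phi(x),\qquad T=I-\Phi^\top A^{-1}\Phi .$$
If $A$ is singular, an event whose probability will tend to zero, $A^{-1}$ means the pseudo-inverse. In all cases $0\preceq T\preceq I$, and $I-T$ has rank at most $m$.

We use four further textbook facts; see [7] for spherical harmonics and [1] for (F4).

- **(F1)** The orthogonal group acts irreducibly on the harmonics of each degree.
- **(F2)** Poincaré's inequality: $\operatorname{Var}q\le\mathbb E\|\nabla q\|^2/(d-1)$ for smooth $q$ on $\mathbb S^{d-1}$, where $\nabla$ is the spherical gradient.
- **(F3)** Bernstein's inequality: a trigonometric polynomial $q$ of degree at most $n$ satisfies $\sup|q'|\le n\sup|q|$.
- **(F4)** Let $\mu_\alpha$ be the Marchenko–Pastur law. It has an atom $(1-1/\alpha)^+$ at zero and density $\sqrt{(\alpha_+-t)(t-\alpha_-)}/(2\pi\alpha t)$ on $[\alpha_-,\alpha_+]$, where $\alpha_\pm=(1\pm\sqrt\alpha)^2$. For $\xi>0$, the integral $g(\xi)=\int(1+\xi t)^{-1}\mu_\alpha(dt)$ satisfies $\xi g=(1-g)(1+\alpha\xi g)$.

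## 3 The Empirical Kernel and the Posterior Variance

Very high frequencies act on the sample like a ridge. Define
$$D_k=\big(U_k(x_i)^\top U_k(x_j)\big)_{0\le i,j\le m}-I .$$
By (1), this matrix has zero diagonal and $\mathbb E\|D_k\|_F^2=m(m+1)/N_k$. Hence, with $L=2r$,
$$\sup_{k>L}\mathbb E\|D_k\|\to0. \tag{2}$$
If $\lambda+a_{>L}>0$, there is therefore a constant $\kappa>0$ such that
$$\mathbb P(G)\to1,\qquad\text{where } G=\{A\succeq\kappa I\}. \tag{3}$$
Indeed, take $\kappa=\lambda$ if $\lambda>0$. Otherwise choose $j>L$ with $a_j>0$, note that $A\succeq a_j(1-\|D_j\|)I$, and take $\kappa=a_j/2$.

All remaining information about the kernel will come from the scalar
$$S=\mathbb E_x\,\phi(x)^\top T\phi(x)=\mathbb E_x\min_{u\in\mathbb R^m}\Big\{\|\phi(x)-\Phi^\top u\|^2+\lambda\|u\|^2\Big\}\in[0,H]. \tag{4}$$
The minimum is attained at $u=w(x)$. The quantity $S$ is the mean posterior variance of a Gaussian process with covariance $K$, observed on $X$ with noise variance $\lambda$. Set
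$$\gamma=\lambda+a_{>r},\qquad \xi=\frac{a_r}{\alpha\gamma}.$$

**Theorem 1.** *If $a_r>0$ and $\lambda+a_{>L}>0$, then $S=s(a,\lambda)+\Delta_d$, where*
$$s(a,\lambda)=a_r\,g(\xi)+a_{>r}.$$

*Sketch of proof.* We have $S=\sum_ka_kt_k$, where $t_k$ is the normalized trace of the degree-$k$ block of $T$. Leaving out one sample at a time gives
$$a_kt_k=\frac{N_k}{m}(1-t_k)(\lambda+S)+\Delta_d .$$
So the degrees $k<r$ contribute nothing. For $k>r$, counting dimensions gives $t_k\to1$. For $k=r$, what remains is the equation in (F4). Appendix B gives the full proof.

In particular, take $a_r=1$, all other coefficients zero, and $\lambda>0$. Then $S=N_r^{-1}\operatorname{Tr}(I+\frac{m}{\lambda N_r}C)^{-1}$, where $C=\frac1m\sum_iY_r(x_i)Y_r(x_i)^\top$. Theorem 1 thus gives convergence of the Stieltjes transform of $C$ on the negative axis. The spectral distribution of $C$ therefore tends weakly to $\mu_\alpha$ in probability. We do not need this consequence below.

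## 4 Generalization Error

The target is $f=\sum_{k\ge1}\hat f_k^\top Y_k$. For $k<r$, the vector $\hat f_k$ is deterministic with $\|\hat f_k\|^2=F_k^2$. For $k\ge r$, the vectors $\hat f_k$ are centered, mutually uncorrelated and independent of the inputs, with covariance $F_k^2I/N_k$. The sequence $(F_k^2)$ is fixed and summable.

The labels carry independent noise $\epsilon\sim\mathcal N(0,\sigma^2I)$. Kernel ridge regression predicts $w(x)^\top(f(X)+\epsilon)$, and its mean test error given $X$ is
$$\operatorname{Err}(X)=\mathbb E_{f,\epsilon,x}\Big(f(x)-w(x)^\top\big(f(X)+\epsilon\big)\Big)^2 .$$
The limit is expressed through
$$\chi_B=\int\frac{\mu_\alpha(dt)}{(1+\xi t)^2},\qquad \chi_V=\alpha\xi^2\int\frac{t\,\mu_\alpha(dt)}{(1+\xi t)^2}.$$

**Theorem 2** (Xiao et al. [19, Theorem 2]). *Suppose that $a_k>0$ for $1\le k\le2r+1$. For every $\lambda\ge0$ and $\sigma\ge0$,*
$$\operatorname{Err}(X)=\underbrace{\chi_BF_r^2+F_{>r}^2}_{\text{bias}}+\underbrace{\chi_V\,(F_{>r}^2+\sigma^2)}_{\text{variance}}+\Delta_d .$$

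One additional lemma allows more coefficients to vanish.

**Corollary 1.** *The same conclusion holds whenever $a_1,\dots,a_r>0$ and $\gamma>0$.*

### 4.1 Interpretations

Each coefficient in Theorem 2 is a partial derivative of $s$. Since $g'(\xi)=-\int t(1+\xi t)^{-2}\mu_\alpha(dt)$, we have $g+\xi g'=\chi_B$ and $-\alpha\xi^2g'=\chi_V$. The chain rule gives
$$\frac{\partial s}{\partial\lambda}=\chi_V,\qquad
\frac{\partial s}{\partial a_k}=\begin{cases}0,&k<r,\\ \chi_B,&k=r,\\ 1+\chi_V,&k>r.\end{cases} \tag{5}$$

**The bias.** The factor $\chi_B$ measures how the posterior variance responds to extra prior variance in the critical degree. Extra prior variance in a lower degree has no effect, because the data determine those components.

**The variance.** The factor $\chi_V$ measures the response to extra observation noise. A component of degree above $r$ costs $1$ at the test point and a further $\chi_V$ as noise in the labels.

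### 4.2 Proof Sketch

Let $R_k$ be the error on an isotropic degree-$k$ target of unit energy, and let $W$ be the error on pure noise of unit variance. The test error is essentially $\sum_kF_k^2R_k+\sigma^2W$, while (4) reads $S=\sum_ka_kR_k+\lambda W$. The objective in (4) is linear in $(a,\lambda)$, so $S$ is concave and $R_k$, $W$ are slopes of supporting lines. By Theorem 1, these slopes converge to the derivatives (5) at every positive parameter. Finally, (2) gives $R_k\approx1+W$ for $k>L$, which handles both the infinite tail and the case $\lambda=0$. Appendix C gives the full proof.

## 5 Convolutional Kernels

Let an input consist of $p$ independent uniform patches $x^{(1)},\dots,x^{(p)}\in\mathbb S^{d-1}$, where $p\le d^{\,b}$ for a fixed integer $b\ge0$. The one-layer convolutional kernel is $p^{-1}\sum_jK(x^{(j)},x'^{(j)})$. Redefine $Y_k(x)$ as the concatenation of the vectors $Y_k(x^{(j)})$, so that $N_k$ is multiplied by $p$. Define the target and the scaling $N_r/m\to\alpha$ using these new $Y_k$ and $N_k$.

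**Theorem 3** (cf. [19, Theorem 4]). *If $a_k>0$ for $1\le k\le2r+b+1$, then the formula of Theorem 2 holds for this kernel.*

## 6 Conclusion

The learning curve of [19] is a directional derivative of the limiting posterior variance, and concavity justifies taking that derivative. The argument relies on averaging over isotropic targets, since this makes the test error a combination of the same quantities that appear in (4). Deterministic components of degree at least $r$ would need an additional concentration argument.

## Appendix A. Guide to the Appendix

Appendices B and C, together with (1)–(5), form the complete proof of Theorem 2. They use the value of $L$ only through (2) and the inequality $L\ge r$. Appendix D proves the two extensions and is not needed for Theorem 2.

## Appendix B. Proof of Theorem 1

Let $\Pi_k$ be the projection of $\ell^2$ onto its degree-$k$ block. For a bounded operator $M$, put $\tau_k(M)=\operatorname{Tr}(\Pi_kM)/N_k$. By (1),
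$$\mathbb E_x\,\phi(x)^\top M\phi(x)=\sum_ka_k\tau_k(M). \tag{6}$$
In particular $S=\sum_ka_kt_k$, where $t_k=\tau_k(T)\in[0,1]$.

**Lemma 1.** *As $d\to\infty$, $\ \sup_{\|M\|\le1}\operatorname{Var}_x\big(\phi(x)^\top M\phi(x)\big)\to0$.*

*Proof.* Let $\phi_{\le J}$ retain the blocks of degree at most $J$. Then $q=\phi_{\le J}^\top M\phi_{\le J}$ is a polynomial of degree at most $2J$, and $|q|\le H$ on the sphere. Applying (F3) on each great circle gives $\|\nabla q\|\le2JH$. Moreover $|\phi^\top M\phi-q|\le2\sqrt{Ha_{>J}}$. By (F2), the standard deviation of $\phi^\top M\phi$ is at most
$$\frac{2JH}{\sqrt{d-1}}+2\sqrt{Ha_{>J}} .$$
Let $d\to\infty$ and then $J\to\infty$. ∎

**Leaving out one sample.** Fix $k$. Write $\phi_i=\phi(x_i)$, and define $\Phi_i,A_i,T_i$ from the sample with $x_i$ removed. Set
$$b_i=\phi_i^\top\Pi_kT_i\phi_i,\qquad c_i=\phi_i^\top T_i\phi_i .$$
On the event $G$ of (3), the Schur complement of $A_i$ in $A$ is $\lambda+c_i=1/(A^{-1})_{ii}\ge\kappa$. Let $e_i$ be the $i$th coordinate vector. Block inversion gives, after padding with zeros in position $i$,
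$$A^{-1}=A_i^{-1}+\frac{v_iv_i^\top}{\lambda+c_i},\qquad v_i=e_i-A_i^{-1}\Phi_i\phi_i .$$
Since $\Phi^\top v_i=T_i\phi_i$, it follows that
$$\Phi^\top A^{-1}e_i=\frac{T_i\phi_i}{\lambda+c_i},\qquad T_i-T=\frac{T_i\phi_i\phi_i^\top T_i}{\lambda+c_i}. \tag{7}$$
Insert the first identity into $I-T=\sum_i(\Phi^\top A^{-1}e_i)\phi_i^\top$ and take the trace against $\Pi_k$. On $G$ we obtain
$$N_k(1-t_k)=\sum_{i=1}^m\frac{b_i}{\lambda+c_i}. \tag{8}$$

The operator $T_i$ is independent of $x_i$ and has norm at most one. By (6) and Lemma 1, both $b_i-a_k\tau_k(T_i)$ and $c_i-\sum_ja_j\tau_j(T_i)$ tend to zero in $L^1$. On $G$, the second identity in (7) shows that $T_i-T$ has rank at most one and lies between $0$ and $I$. Hence $|\tau_j(T_i)-t_j|\le1/N_j\le1/d$ for all $j$, and
$$\mathbb E\,\mathbf 1_G\big(|b_i-a_kt_k|+|c_i-S|\big)\to0. \tag{9}$$
By symmetry, this expectation does not depend on $i$. Since $|b_i|\le H$, on $G$ we also have
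$$\Big|\frac{(\lambda+S)\,b_i}{\lambda+c_i}-a_kt_k\Big|\le|b_i-a_kt_k|+\frac H\kappa\,|c_i-S| .$$
Averaging over $i$ and using (3), (8) and (9) yields
$$a_kt_k=\frac{N_k}m(1-t_k)(\lambda+S)+\Delta_d. \tag{10}$$

**Low frequencies.** For $k<r$ we have $N_k/m\to0$, so (10) gives $a_kt_k=\Delta_d$.

**High frequencies.** Since $\operatorname{Tr}(I-T)\le m$, we have $0\le1-t_k\le m/N_{r+1}\to0$ uniformly in $k>r$. Together with the previous case, this gives
$$S=a_rt_r+a_{>r}+\Delta_d .$$

**The critical frequency.** Substitute this expression into (10) with $k=r$ and divide by $\alpha\gamma$:
$$(1-t_r)(1+\alpha\xi t_r)-\xi t_r=\Delta_d .$$
The quadratic on the left is positive at $0$ and negative at $1$, so it has exactly one zero in $[0,1]$. By (F4), that zero is $g(\xi)$. As $t_r\in[0,1]$, we conclude that $t_r=g(\xi)+\Delta_d$. ∎

## Appendix C. Proof of Theorem 2

We use only the hypotheses $a_1,\dots,a_L>0$ and $\lambda+a_{>L}>0$.

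### C.1 Reduction I: From the Test Error to Single Degrees

Define
$$\rho_k(x)=U_k(x)-\sum_{i=1}^mw_i(x)U_k(x_i),\qquad R_k=\mathbb E_x\|\rho_k\|^2,\qquad W=\mathbb E_x\|w\|^2 .$$
The prediction residual is $\sum_k\sqrt{N_k}\,\hat f_k^\top\rho_k-w^\top\epsilon$. Given the inputs, the noise term and the terms with $k\ge r$ are centered and uncorrelated. Therefore
$$\operatorname{Err}(X)=\operatorname{Err}_{<r}+\sum_{k\ge r}F_k^2R_k+\sigma^2W,\qquad \operatorname{Err}_{<r}=\mathbb E_x\Big(\sum_{k<r}\sqrt{N_k}\,\hat f_k^\top\rho_k\Big)^2. \tag{11}$$
Evaluating (4) at its minimizer gives
$$S=\sum_ka_kR_k+\lambda W. \tag{12}$$

### C.2 Reduction II: From Single Degrees to Derivatives

Fix $k$ with $a_k>0$. For $|\delta|<a_k$, let $S_\delta$ be the value of $S$ on the same sample when $a_k$ is replaced by $a_k+\delta$. Using the original $w(x)$ as a competitor in (4) shows that $S_\delta\le S+\delta R_k$. Hence, for $0<\delta<a_k$,
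$$\frac{S_\delta-S}\delta\le R_k\le\frac{S-S_{-\delta}}\delta .$$
Theorem 1 applies to $S$ and to $S_{\pm\delta}$, so the two bounds converge in probability to difference quotients of $s$. Taking $\delta$ arbitrarily small gives the first statement below. Perturbing $\lambda$ in the same way gives the second.
$$R_k=\frac{\partial s}{\partial a_k}+\Delta_d\quad\text{if }a_k>0,\qquad\qquad W=\frac{\partial s}{\partial\lambda}+\Delta_d\quad\text{if }\lambda>0. \tag{13}$$

### C.3 Summing the Contributions

**Degrees $r\le k\le L$.** By (5) and (13), $R_r=\chi_B+\Delta_d$, and $R_k=1+\chi_V+\Delta_d$ for $r<k\le L$.

**Degrees $k>L$ and the noise.** With $v=(1,-w)\in\mathbb R^{m+1}$, we have
$$\|\rho_k\|^2=v^\top(I+D_k)v=1+\|w\|^2+v^\top D_kv .$$
The event $G$ depends only on $X$. On it, $\kappa\|w\|^2\le w^\top Aw=\phi^\top(I-T)\phi\le H$ for every $x$. By (2),
$$\sup_{k>L}\mathbb E\,\mathbf 1_G|R_k-1-W|\le\Big(1+\frac H\kappa\Big)\sup_{k>L}\mathbb E\|D_k\|\to0. \tag{14}$$
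We claim that $W=\chi_V+\Delta_d$. For $\lambda>0$, this follows from (5) and (13). For $\lambda=0$, choose $j>L$ with $a_j>0$. Then $R_j=1+\chi_V+\Delta_d$ by (13), and (14) proves the claim. Since $(F_k^2)$ is summable, (14) also gives
$$\sum_{k>L}F_k^2R_k=(1+\chi_V)F_{>L}^2+\Delta_d .$$

**Degrees $k<r$.** Here $R_k=\Delta_d$ by (5) and (13), and $R_k\le H/a_k$ by (12). Thus $\mathbb ER_k\to0$.

Applying one orthogonal map to all of $x_0,\dots,x_m$ preserves their joint law, leaves $w$ unchanged, and transforms $\rho_k$ by the degree-$k$ representation. The eigenspaces of the symmetric matrix $\mathbb E\rho_k\rho_k^\top$ are therefore invariant. By (F1), this matrix equals $(\mathbb ER_k/N_k)I$. Cauchy–Schwarz now gives
$$\mathbb E\operatorname{Err}_{<r}\le r\sum_{k<r}F_k^2\,\mathbb ER_k\to0,$$
so $\operatorname{Err}_{<r}=\Delta_d$.

Substituting the three contributions into (11) yields
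$$\operatorname{Err}(X)=\chi_BF_r^2+(1+\chi_V)F_{>r}^2+\chi_V\sigma^2+\Delta_d .\qquad∎$$

## Appendix D. Extensions

### D.1 Proof of Corollary 1

It suffices to prove (2) with $L=r$, since (3) and Appendices B and C then apply with this value. Only the finitely many degrees $r<k\le2r$ are missing. The estimate is due to Ghorbani et al. [9], and another proof appears in [11]. We give a short proof using the soft spectral edge of [3, 18].

The one extra input is hypercontractivity [4]: every degree-$k$ spherical harmonic $Y$ satisfies $\|Y\|_{L^{2\ell}}\le(2\ell-1)^{k/2}\|Y\|_{L^2}$ for $\ell\ge1$.

**Lemma 2.** *For each fixed $k>r$, $\ \mathbb E\|D_k\|\to0$.*

*Proof.* Put $n=m+1$, fix $\varepsilon\in(0,1/2)$, and let $B$ be either $D_k$ or $-D_k$. Let $B_i$ be $B$ with row and column $i$ removed, and let $u_i$ be column $i$ of $B$ without its diagonal entry. Define $z>\lambda_{\max}(B)$ and $z_i>\lambda_{\max}(B_i)$ by
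$$\operatorname{Tr}(zI-B)^{-1}=\operatorname{Tr}(z_iI-B_i)^{-1}=n/\varepsilon .$$
Eigenvalue interlacing gives $z_i\le z$. Set $q_i=u_i^\top(z_iI-B_i)^{-1}u_i$. Some diagonal entry of $(zI-B)^{-1}$ is at least $1/\varepsilon$. For that index $i$, the Schur complement formula and $B_{ii}=0$ give
$$\lambda_{\max}(B)<z\le\varepsilon+u_i^\top(zI-B_i)^{-1}u_i\le\varepsilon+q_i. \tag{15}$$

Now fix any $i$ and condition on all inputs except $x_i$. Then $q_i$ is a sum of squares of degree-$k$ harmonics in $x_i$. By (1), $\mathbb E_{x_i}u_iu_i^\top=(I\pm B_i)/N_k$, so the conditional mean of $q_i$ is at most $(1+\|B_i\|)\,n/(\varepsilon N_k)$. Hypercontractivity and the triangle inequality yield
$$\Big\|\frac{q_i}{1+\|B_i\|}\Big\|_{L^\ell}\le(2\ell-1)^k\frac n{\varepsilon N_k}=O(1/d).$$
Take $\ell=2r+1$. By Markov's inequality and a union bound, $q_i\le\varepsilon(1+\|D_k\|)$ for all $i$ and both signs, outside an event of probability $O(nd^{-\ell})=o(1/n)$. When these bounds hold, (15) gives $\|D_k\|\le2\varepsilon+\varepsilon\|D_k\|$, and so $\|D_k\|\le4\varepsilon$. Since $\|D_k\|\le n$ always, $\limsup\mathbb E\|D_k\|\le4\varepsilon$. Let $\varepsilon\to0$. ∎

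### D.2 Proof of Theorem 3

With the new $Y_k$ and $N_k$, both (1) and the feature representation of the kernel still hold. Three other steps used the geometry of the inputs.

1. **Estimate (2).** For $k>L:=2r+b$, we have $m(m+1)/N_k=O(p\,d^{2r-L-1})=O(1/d)$.

2. **Lemma 1.** Changing one patch moves $\phi_{\le J}$ by at most $2\sqrt{H/p}$, and hence moves $q$ by at most $4H/\sqrt p$. Fix the other patches and apply (F2) and (F3) to $q$ minus a constant. The conditional variance is at most $64J^2H^2/(p(d-1))$. By the Efron–Stein inequality, $\operatorname{Var}q$ is at most the sum of the $p$ expected conditional variances. Thus $\operatorname{Var}q\le64J^2H^2/(d-1)$, which suffices.

3. **The symmetry step in C.3.** The matrix $\mathbb E\rho_k\rho_k^\top$ is invariant under orthogonal maps of individual patches and under permutations of the patches. Averaging over the former shows that its off-diagonal blocks vanish, because $k\ge1$. Its diagonal blocks are scalar by (F1), and equal by permutation symmetry.

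The rest of Appendices B and C applies unchanged. ∎
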